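\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\FDP}{\mathrm{FDP}}

\begin{document}

\title{A Cube-Root Law for Gibbs Sampling and Multiple Testing with the Normal-Beta Prime Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the multiple test that is computed from the normal-beta prime (NBP) prior when posterior shrinkage weights are replaced by averages over $T$ sweeps of a Gibbs sampler. Suppose that the shape parameter governing sparsity has a uniform hyperprior and that the initial scales are not already tiny. We prove that the sampler cannot bring the shape below order $T^{-1/3}$, whatever the data. This bound is nonasymptotic and covers linear and logistic regression with any design. For $n$ normal means with signal proportion $p=n^{-\epsilon+o(1)}$, $\epsilon\in(0,1)$, we show that the exponent is sharp. The mixing time is $p^{-3}$ up to logarithmic factors, and the computed test has a phase transition at the same point. With more sweeps it attains the Bayes Oracle risk, and with fewer its false discovery proportion tends to one. We find the exponent of its risk for every polynomial number of sweeps. If the shape is instead estimated by restricted marginal maximum likelihood (REML), the transition occurs at $p^{-2}$.
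\end{abstract}

\section{Introduction}

\subsection{Testing Sparse Normal Means}
Consider independent observations
\begin{equation}\label{model}
X_i\sim\N(\theta_i,1),\quad i=1,\ldots,n,
\end{equation}
and the hypotheses $H_{0i}:\theta_i=0$. In genetic screens and similar applications, $n$ is large and only a small proportion $p$ of the hypotheses are false. A good test must learn how small $p$ is, because $p$ determines how much evidence a discovery requires.

\subsection{Shrinkage Priors and Their Computation}
A common Bayesian approach takes $\theta_i\mid v_i\sim\N(0,v_i)$ and gives the variances $v_i$ a prior with a pole at zero and a heavy tail. Write $w_i=v_i/(1+v_i)$ for the shrinkage weight, often denoted by $1-\kappa_i$. The half-thresholding rule of \cite{CPS} is
\begin{equation}\label{exactrule}
\text{Reject } H_{0i}\text{ if }\E(w_i\mid\bm X)>\tfrac12 .
\end{equation}
For suitably tuned priors, the risk of (\ref{exactrule}) is asymptotically that of an oracle who knows the distribution of the means \cite{GC,BG}. Much of the appeal of such results is computational. Continuous priors come with simple Gibbs samplers, so they appear to offer oracle performance at a low cost.

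The NBP model of Bai and Ghosh \cite{BG} is a particularly simple example. It has no global scale, and sparsity is governed by a shape parameter $a$. \cite{BG} proved the oracle property for $a$ of order $p$ and for a plug-in estimate of $a$. As the default for applications, they recommended a uniform hyperprior on $a$, fitted by Markov chain Monte Carlo (MCMC), and they observed convergence within about 100 iterations. The theory of this hierarchical test was left open.

\subsection{The Oracle Property After Finitely Many Sweeps}
The optimality theorems concern the exact expectation in (\ref{exactrule}), while the user of MCMC reports a finite average. We ask how long the sampler must run before the reported test is optimal, and what it reports before then. Our contributions are the following.
\begin{enumerate}
\item We prove a \emph{cube-root law}. During the first $T$ sweeps, the sampled shape stays above order $T^{-1/3}$, and each draw has at least order $nT^{-1/3}$ coefficients at or above the noise level. This holds for all data and every likelihood of bounded curvature. A version holds for samplers with Metropolis steps and auxiliary variables.
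\item Under the sparse two-groups model, we prove upper and lower bounds on the mixing time that both equal $p^{-3}$ up to logarithmic factors.
\item We show that $p^{-3}$ is also the number of sweeps at which the computed test becomes optimal. Before that point, almost all of its discoveries are false. For the REML version of the test, the corresponding number is $p^{-2}$.
\end{enumerate}
Section \ref{sec:gibbs} describes the sampler and states the cube-root law. Section \ref{sec:test} gives the sharp results for normal means and compares them with earlier work. Section \ref{sec:end} discusses their scope. All proofs are in the appendices.

\subsection{Notation}
We write $Z$ for a standard normal variable, with density $\phi$ and distribution function $\Phi$, and $B(\cdot,\cdot)$ for the beta function. The posterior is $\Pi$. The letters $c,C$ denote positive constants that may change between occurrences, and $x\asymp y$ means $cy\le x\le Cy$. In Section \ref{sec:gibbs} the constants depend only on the hyperparameter $b$. In Section \ref{sec:test} they may also depend on $\epsilon$, $C_0$ and $v_0$, which are introduced there. Monotonicity is meant in the weak, coordinatewise sense.

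\section{Gibbs Sampling with the NBP Prior}\label{sec:gibbs}

Fix $b>0$. The hierarchical NBP prior is
\begin{equation}\label{prior}
\theta_i\mid v_i\sim\N(0,v_i),\qquad
\pi(v_i\mid a)=\frac{v_i^{a-1}(1+v_i)^{-a-b}}{B(a,b)},\qquad a\sim\mathcal U(1/n,1),
\end{equation}
with the coordinates independent given $a$. Put
\[
Y(v)=\log(1+1/v),\qquad S=\sum_{i=1}^nY(v_i).
\]
Sweep $t$ of the \emph{Gibbs sampler} starts from $\bm v^{(t-1)}$ and draws $\bm\theta^{(t)}$, $a^{(t)}$ and $\bm v^{(t)}$ in turn from their full conditionals. Under (\ref{model}), these are
\begin{align}
\theta_i\mid\text{rest}&\sim\N(w_iX_i,w_i),\label{steptheta}\\
\pi(a\mid\text{rest})&\propto B(a,b)^{-n}e^{-aS},\quad 1/n\le a\le1,\label{stepa}\\
\pi(v_i\mid\text{rest})&\propto v_i^{-3/2}(1+v_i)^{-b}\exp\{-aY(v_i)-\theta_i^2/(2v_i)\}.\label{stepv}
\end{align}
We call $v_i^{(0)}=\infty$ for all $i$ the \emph{unshrunk start}. It has $w_i=1$ and $S=0$, so that $\bm\theta^{(1)}\sim\N(\bm X,\bm I_n)$.

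\subsection{The Cube-Root Law}
Our first result does not require model (\ref{model}). Let the likelihood be any bounded function $e^{-U(\bm\theta)}$, where $U$ is twice continuously differentiable and, for some $\Lambda\ge e$,
\begin{equation}\label{curv}
\partial^2U/\partial\theta_i^2\le\Lambda\quad\text{on }\mathbb R^n,\quad i=1,\ldots,n.
\end{equation}
Step (\ref{steptheta}) becomes a joint draw of $\bm\theta$ from its full conditional, and the other two steps are unchanged. Model (\ref{model}) satisfies (\ref{curv}) with $\Lambda=e$. Linear regression with unit noise variance and logistic regression satisfy it whenever $\Lambda$ bounds the squared column norms of the design.

\begin{theorem}\label{th:cube}
There are constants $c_*,c,C$, depending only on $b$, with the following property. Assume (\ref{curv}), and start the Gibbs sampler with $v_i^{(0)}\ge1/\Lambda$ for all $i$. For $n\ge2$ and $T\ge\log^2\Lambda$, put
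\[
\alpha_T=c_*(T\log\Lambda)^{-1/3}.
\]
Then with probability at least $1-Cn^7e^{-cn\alpha_T}$, simultaneously for $1\le t\le T$,
\[
a^{(t)}\ge\alpha_T\qquad\text{and}\qquad
\#\{i:|\theta_i^{(t)}|\ge\Lambda^{-1/2}\}\ge cn\alpha_T .
\]
\end{theorem}

The probability refers only to the randomness of the sampler. The data are arbitrary, and the floor $\alpha_T$ does not fall as $n$ grows with $\Lambda$ fixed. Smaller starting values are accommodated by increasing $\Lambda$, which enters $\alpha_T$ only through its logarithm.

To see the statistical consequence, consider a regression with $N\ge3$ observations, columns of squared norm $N$, and $s\ge1$ nonzero coefficients. Suppose that $T\ge\log^2N$ and
\[
T\log N=o\big(\{n/(s\log n)\}^3\big).
\]
Then $n\alpha_T\gg s\log n$. With probability tending to one, each of the first $T$ draws has squared error at least of order $n\alpha_T/N$. This is of larger order than the usual sparse rate $s\log n/N$, however well the exact posterior behaves.

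The exponent has a simple informal explanation. When $v_i$ is small, $\log v_i$ moves by steps of constant size, and (\ref{stepa}) keeps $a$ near $n/S$. To halve $a$ from $\alpha$, the $n$ log-variances must move an average distance $1/\alpha$. In equilibrium, such a movement in $T$ sweeps has probability about $\exp\{-cn/(\alpha^2T)\}$. The likelihood favors it by a factor of at most $\exp(Cn\alpha)$, for fixed $\Lambda$. The two terms balance at $T\asymp\alpha^{-3}$.

\subsection{Metropolis Steps and Auxiliary Variables}
Implementations usually avoid (\ref{stepv}) by writing $v_i=\lambda_i\xi_i$, with $\lambda_i\sim\mathcal G(a,1)$ and $\xi_i\sim\mathcal{IG}(b,1)$ \cite{ACD,BG}. They may also update $a$ by a Metropolis step. Call a sampler \emph{local} if its sweep is a fixed sequence of at most ten steps, each of one of the following types:
\begin{enumerate}
\item[(I)] any Markov kernel that preserves the posterior and leaves $\bm v$ unchanged;
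\item[(II)] a draw of $\bm v$ from (\ref{stepv}) or, on the enlarged space, a draw of $\bm\lambda$ or of $\bm\xi$ from its full conditional.
\end{enumerate}
The Gibbs sampler is local. Type (I) includes a Metropolis step for $a$ with any proposal. On the enlarged space, this step may condition on $\bm\lambda$, or it may condition on $\bm v$ and be followed by a fresh factorization of $\bm v$.

\begin{theorem}\label{th:local}
Assume (\ref{curv}), and let $T$ and $\alpha_T$ be as in Theorem \ref{th:cube}. Start any local sampler from $\Pi(\,\cdot\mid a\ge32\alpha_T)$. Then with probability at least $1-Cn^7e^{-cn\alpha_T}$, we have $a^{(t)}\ge\alpha_T$ for all $t\le T$.
\end{theorem}

Thus a local sampler needs order $\alpha^{-3}/\log\Lambda$ sweeps to reduce the shape from $32\alpha$ to $\alpha$, even if all other variables begin in conditional equilibrium. Tuning the proposal for $a$ cannot remove this cost.

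\begin{remark}
Theorems \ref{th:cube} and \ref{th:local} also hold for the normal-gamma prior $v_i\mid a\sim\mathcal G(a,1)$ of \cite{GB}, with the same hyperprior and with type (II) meaning a full conditional draw of $\bm v$. In Appendix \ref{app:A}, replace $Y(v)$ by $-\log v$, $B(a,b)$ by $\Gamma(a)$, and $(1+v)^{-a-b}$ by $e^{-v}$. No other change is needed.
\end{remark}

\section{Multiple Testing with the Gibbs Output}\label{sec:test}

\subsection{The Two-Groups Model and the Computed Test}
We return to (\ref{model}) and suppose that the true means are independent draws from $(1-p)\delta_0+p\N(0,\psi^2)$. The following assumption is in force throughout this section.

\paragraph{Assumption 1.} As $n\to\infty$, $p=n^{-\epsilon+o(1)}$ for some $\epsilon\in(0,1)$, and $2\log(1/p)/\psi^2\to C_0\in(0,\infty)$.

\medskip
The risk of a test is its expected number of misclassified hypotheses. The Bayes Oracle knows $(p,\psi)$ and minimizes this risk over all tests, including randomized ones. Assumption 1 falls within the asymptotic scheme of \cite{BCFG}, who showed that the Oracle risk is
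\begin{equation}\label{oracle}
R_{Opt}=np\{2\Phi(\sqrt{C_0})-1\}(1+o(1)).
\end{equation}
A test with risk $R$ is asymptotically Bayes optimal under sparsity (ABOS) if $R/R_{Opt}\to1$.

As in \cite{BG}, we discard the first half of the run. The \emph{computed test} is
\begin{equation}\label{rule}
\text{Reject }H_{0i}\text{ if }\widehat w_i:=\frac1T\sum_{t=T+1}^{2T}w_i^{(t)}>\frac12,
\end{equation}
where $T$ may depend on $n$. Let $R_T$ be its risk and $V_T$ its number of false rejections. Its false discovery proportion $\FDP_T$ is $V_T$ divided by the number of rejections, with $0/0=0$. Probabilities for these quantities are taken over the means, the data and the sampler.

\subsection{Related Work}
The Bayes risk of the exact rule (\ref{exactrule}) was studied in \cite{DG,GC,BG}, and \cite{PC} considered hyperpriors on a global scale. More recently, \cite{PGC} obtained sharp minimax testing risks for global-local priors. \cite{BCV} studied false discovery rates with the horseshoe, following the spike-and-slab analysis of \cite{CR}. This theory treats the posterior as exactly available.

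Geometric ergodicity of Gibbs samplers for several shrinkage priors is known \cite{PK,JOB,Ham}, but it does not determine how the mixing time grows with sparsity. Poor mixing of a global scale under full conditional updates is well documented, and it motivates the collapsed samplers of \cite{JOB,CDN}. Slow mixing has been proved in other settings, such as data augmentation for imbalanced binary data \cite{JSPD} and discrete variable selection \cite{YWJ}.

The closest quantitative result is that of \cite{AZ}. For regular two-level models with exponential family priors and a fixed data-generating distribution, they proved that the mixing time from a warm start stays bounded as $n\to\infty$. In our problem the hyperparameter approaches the boundary of its range, and the local variables themselves mix slowly. To our knowledge, matching bounds on the mixing exponent have not previously been obtained for a continuous shrinkage prior that learns its sparsity parameter, nor has the risk of the test (\ref{rule}) been determined.

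Our proofs borrow several ideas. The lower bound uses the forward-backward martingale decomposition of \cite{LZ}; see \cite{NPSS} for a discrete version. Its balance of energy against distance resembles the coarsening bounds of \cite{KO}. The upper bound uses the censoring inequality of \cite{PW}, the proof of Cheeger's inequality \cite{LS}, and the integration by parts behind the conjugate prior identity of \cite{DY}. We prove the versions that we need.

\subsection{The Mixing Time}\label{sec:mix}
Let $\Delta(t)$ be the total variation distance, given $\bm X$, between $\Pi$ and the law of $(\bm\theta^{(t)},a^{(t)},\bm v^{(t)})$ under the Gibbs sampler with the unshrunk start.

\begin{theorem}\label{th:mix}
Under Assumption 1, with probability $1-O(n^{-2})$ over the data,
\begin{align*}
\Delta(t)&\ge1-n^{-2}&&\text{for all }1\le t\le c\,p^{-3}(\log n)^{-3b},\\
\Delta(t)&\le n^{-2}&&\text{for all }t\ge C\,p^{-3}(\log n)^2.
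\end{align*}
\end{theorem}

Each sweep makes order $n$ draws, so the total cost is $n^{1+3\epsilon+o(1)}$ draws. The proof of the upper bound separates two sources of delay. The variances settle at a given shape within about $p^{-2}$ sweeps. If they settled instantly, about $p^{-1}$ updates of the shape would suffice. Theorem \ref{th:cube} shows that the sampler really pays the product of these two costs.

\subsection{The Hierarchical Bayes Test}\label{sec:hb}
Slow convergence in total variation need not harm a particular decision. Our main theorem shows that here it does, and that the test fails for essentially as long as the chain has not mixed.

\begin{theorem}\label{th:test}
Suppose that Assumption 1 holds and that (\ref{rule}) is computed from the Gibbs sampler.
\begin{enumerate}
\item[(i)] Fix $v_0>0$, and use any start with $\min_iv_i^{(0)}\ge v_0$, possibly depending on the data. If $1\le T\le p^{-3}$, then with probability tending to one,
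\[
V_T\ge c\,n\,T^{-1/3}(\log2T)^{-b-1}.
\]
In particular, if $T=o(p^{-3}(\log n)^{-3b-3})$, then $R_T/R_{Opt}\to\infty$ and $\FDP_T\to1$ in probability.
\item[(ii)] Use the unshrunk start. If $T\ge Cp^{-3}(\log n)^2$, then the test is ABOS and $\FDP_T\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:curve}
With the unshrunk start and $T=n^{\gamma+o(1)}$ for some $\gamma>0$,
\[
a^{(T)}=n^{-\min(\gamma/3,\,\epsilon)+o_P(1)},\qquad
R_T=n^{1-\min(\gamma/3,\,\epsilon)+o(1)}.
\]
\end{corollary}

For $\gamma<3\epsilon$, neither exponent involves the true sparsity. The sparsity level that the sampler appears to have learned is then determined, up to a factor $n^{o(1)}$, by the length of the run. These results do not conflict with the trace plots in \cite{BG}, which were drawn at $p=0.2$, where $p^{-3}=125$. They show that this behavior does not extend to the sparse limit.

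\subsection{The REML Test}\label{sec:reml}
\cite{BG} also proposed fixing $a$ at the maximizer $\widehat a$ of the marginal likelihood over $[1/n,1]$. This removes one factor of $1/p$, and no other treatment of $a$ alone can improve the exponent further.

\begin{theorem}\label{th:reml}
Suppose that Assumption 1 holds, and keep steps (\ref{steptheta}) and (\ref{stepv}).
\begin{enumerate}
\item[(i)] Replace (\ref{stepa}) by any rule that selects $a^{(t)}\in(0,1]$ from the data and the past of the chain, possibly at random. Start as in Theorem \ref{th:test}(i). If $T=o(p^{-2}(\log n)^{-2b-2})$, then $R_T/R_{Opt}\to\infty$ and $\FDP_T\to1$ in probability.
\item[(ii)] Set $a^{(t)}=\widehat a$ for all $t$, and use the unshrunk start. If $T\ge p^{-2}(\log n)^{b+2}$, then the test is ABOS and $\FDP_T\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:exact}
The proofs also show that the exact hierarchical and REML versions of (\ref{exactrule}) are ABOS, which supplies the justification sought in \cite{BG}. The failures above are therefore due entirely to the computation.
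\end{remark}

\section{Concluding Remarks and Future Work}\label{sec:end}
We have determined, up to logarithmic factors, how many Gibbs sweeps the hierarchical NBP test needs to attain the Bayes Oracle risk. The answer is $p^{-3}$, and the underlying cube-root law holds well beyond normal means.

The obstruction belongs to the algorithm. Under (\ref{model}), it can be avoided by numerical integration, since the coordinates are independent given $a$. In regression that option is generally unavailable. Theorem \ref{th:local} shows that a faster sampler must use moves outside the local class. Natural candidates are updates of $v_i$ with $\theta_i$ integrated out, and joint moves that stretch all the $\log v_i$ as $a$ changes.

Several questions remain. We have not identified the exact logarithmic factors or given numerical constants. Our upper bounds concern the exact Gibbs sampler with the unshrunk start. For samplers with auxiliary variables we have proved only Theorem \ref{th:local}. A matching upper bound in regression would be of particular interest.

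\appendix

\section{Proofs for Section \ref{sec:gibbs}}\label{app:A}

Let $\mu(a)=-\partial_a\log B(a,b)$. Under $\pi(v\mid a)$, the variable $Y(v)$ has mean $\mu(a)$ and variance $-\mu'(a)>0$. The function $aB(a,b)$ is smooth and positive on $[0,1]$ and equals one at zero. Hence
\begin{equation}\label{mu}
\mu(a)=a^{-1}+O(1),\qquad-\mu'(a)\asymp a^{-2},\qquad0<a\le1.
\end{equation}

Under (\ref{steptheta}), $|\theta_i|$ has density proportional to $\cosh(X_ir)e^{-r^2/(2w_i)}$ for $r>0$. By monotone likelihood ratios, it is stochastically increasing in $v_i$ and $|X_i|$. For the same reason, (\ref{stepa}) is stochastically increasing in $\bm v$, and (\ref{stepv}) is stochastically increasing in $|\theta_i|$ and $a$. We generate each draw by applying its quantile function to a fresh uniform variable. Chains that share these uniforms and have ordered inputs remain ordered. We call this the \emph{monotone coupling}.

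When $a$ is fixed and the likelihood factorizes, the $v_i$ evolve as independent chains. Each transition operator is the product of a conditional expectation and its adjoint. It is therefore self-adjoint and positive semidefinite on $L^2$ of the stationary law.

\begin{lemma}\label{lem:subexp}
Let $W$ have density proportional to $\exp\{-\beta u-Ae^{-u}-g(u)\}$ on $\mathbb R$, where $\beta\ge1/4$, $A>0$, and $g$ is smooth, convex and increasing. There are absolute constants $c,C$ such that, for every $1$-Lipschitz $f$,
\[
\E\exp[\eta\{f(W)-\E f(W)\}]\le e^{C\eta^2},\qquad|\eta|\le c.
\]
\end{lemma}

\begin{proof}
At the mode $u_0$ we have $Ae^{-u_0}=\beta+g'(u_0)\ge1/4$. The negative log density has derivative
\[
Ae^{-u_0}(1-e^{-r})+g'(u_0+r)-g'(u_0)
\]
at $u_0+r$. This is at least $1/8$ for $r\ge1$ and at most $-1/8$ for $r\le-1$. Thus $\Pr(|W-u_0|>1+r)\le e^{-r/8}$ for $r\ge0$. The same tail bound holds for $|f(W)-f(u_0)|$. Centering and expanding the exponential gives the claim.
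\end{proof}

For $0\le a\le1/4$, the lemma applies to $\log v_i$ under (\ref{stepv}), with $\beta=1/2-a$ and $g(u)=(a+b)\log(1+e^u)$. It applies to the full conditional of $\log\lambda_i$, with $\beta=1/2-a$ and $g(u)=e^u$. It also applies to that of $\log\xi_i$, with $\beta=b+1/2$ and $g=0$. In each case, $Y(v_i)$ is a $1$-Lipschitz function of the logarithm being drawn.

\begin{lemma}\label{lem:stat}
There is $c_0>0$ such that the following holds. Let $K\ge1$, $1/n\le\alpha\le c_0/K$ and $T\le c_0/(K\alpha^3)$. For every local sampler started from its posterior distribution,
\[
\Pr\Big(a^{(0)}\ge4\alpha,\ \min_{t\le T}a^{(t)}\le\alpha/8\Big)\le Cn^6e^{-Kn\alpha}.
\]
\end{lemma}

\begin{proof}
The logarithm of the density (\ref{stepa}) has derivative $n\mu(a)-S$. Take $c_0$ small. If $S\ge n/\alpha$, then (\ref{mu}) shows that this derivative is at most $-n/(4\alpha)$ on $[2\alpha,1]$. If $S\le2n/\alpha$, it is at least $n/\alpha$ on $[1/n,\alpha/4]$. Comparing the density with its translates by $2\alpha$ and $\alpha/8$ gives
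\begin{equation}\label{link}
\Pi(S\ge n/\alpha,\ a\ge4\alpha)\le e^{-n/8},\qquad
\Pi(S\le2n/\alpha,\ a\le\alpha/8)\le e^{-n/8}.
\end{equation}

Index the individual steps by $j\le10T$. Let $z_j$ be the state after step $j$, and $S_j$ its value of $S$. Every $z_j$ has law $\Pi$. For a step of type (II), let $M_j$ be the posterior mean of $S$ given the variables held fixed in that step. These variables include $a$. Define
\[
F_j=(S_j-M_j)\mathbf 1\{a\le1/4\},\qquad
G_j=(S_{j-1}-M_j)\mathbf 1\{a\le1/4\}.
\]
For a step of type (I), put $F_j=G_j=0$.

Given $z_0,\ldots,z_{j-1}$, the variable $F_j$ is either zero or a sum of $n$ independent centered variables covered by Lemma \ref{lem:subexp}. The same is true of $G_j$ given $z_j,z_{j+1},\ldots$. Indeed, in a stationary step of type (II), $z_{j-1}$ and $z_j$ are conditionally independent and identically distributed given the fixed variables. Conditioning successively forwards for $F$ and backwards for $G$, we obtain
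\begin{equation}\label{mgf}
\E\exp\Big(\eta\sum_{j=k+1}^lF_j\Big)\le e^{C\eta^2nT},\qquad
\E\exp\Big(-\eta\sum_{j=k+1}^lG_j\Big)\le e^{C\eta^2nT}
\end{equation}
for deterministic $k<l\le10T$ and $0\le\eta\le c$.

Suppose that the event in the lemma occurs and that no $z_j$ lies in either set in (\ref{link}). Then $S_0<n/\alpha$, and $S_l>2n/\alpha$ for some $l$. Let $k$ be the last index before $l$ with $S_k<n/\alpha$. Each of $z_{k+1},\ldots,z_l$ has $a<4\alpha\le1/4$, so
\[
\sum_{j=k+1}^l(F_j-G_j)=S_l-S_k>n/\alpha.
\]
Thus $\sum F_j$ or $-\sum G_j$ exceeds $n/(2\alpha)$. For a fixed pair $(k,l)$, take $\eta=4K\alpha^2$ in (\ref{mgf}). Each possibility has probability at most
\[
\exp(-2Kn\alpha+16CK^2\alpha^4nT)\le e^{-Kn\alpha}
\]
when $c_0$ is small. Now sum over the pairs $(k,l)$ and over the exceptional events in (\ref{link}). Since $T\le n^3$ and $K\alpha\le1/8$, the result follows.
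\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cube}]
Put $\alpha=8\alpha_T$, so that $\alpha\log\Lambda\le8c_*$. We may assume $\alpha\ge1/n$, since otherwise the probability bound is vacuous for large $C$.

We compare the sampler with the Gibbs sampler for the reference likelihood $e^{-\Lambda\|\bm\theta\|^2/2}$, whose posterior we call $\Pi^0$. In the reference sampler, the $\theta_i$ are independent $\N(0,(\Lambda+1/v_i)^{-1})$ variables given $\bm v$. The ratio of the two likelihoods is
\[
\mathcal R(\bm\theta)=\exp\{\Lambda\|\bm\theta\|^2/2-U(\bm\theta)\}.
\]
By (\ref{curv}), $\mathcal R$ is convex in each coordinate. Its average over the sign of $\theta_i$ is therefore increasing in $|\theta_i|$. It follows that the actual law of $|\theta_i|$ given $(\bm v,\bm\theta_{-i})$ dominates the reference law. By averaging, so does its law given $(\bm v,\theta_1,\ldots,\theta_{i-1})$. Generate the actual $\bm\theta$ one coordinate at a time, using the shared uniforms for the magnitudes and extra randomness for the signs. This extends the monotone coupling: the actual chain stays above any reference chain that starts below it.

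Let $E=\{a\ge4\alpha,\ \max_iv_i\le1/\Lambda\}$. After integration over $\bm\theta$, the reference likelihood is $\prod_i(1+\Lambda v_i)^{-1/2}\le1$, so the normalizing constant of $\Pi^0$ is at most one. For $4\alpha\le a\le5\alpha$ and small $c_*$,
\[
\int_0^{1/\Lambda}\frac{\pi(v\mid a)}{\sqrt{1+\Lambda v}}\,dv
\ge\int_0^{1/\Lambda}\frac{v^{a-1}(1-C\Lambda v)}{B(a,b)}\,dv
\ge\frac{\Lambda^{-a}(1-Ca)}{aB(a,b)}\ge e^{-C'\alpha\log\Lambda},
\]
where $C'$ depends only on $b$. Hence
\begin{equation}\label{cost}
\Pi^0(E)\ge\alpha e^{-C'n\alpha\log\Lambda}.
\end{equation}
Take $K=(C'+1)\log\Lambda$. Then $K\alpha\le8c_*(C'+1)$ and $TK\alpha^3=512c_*^3(C'+1)$, so Lemma \ref{lem:stat} applies if $c_*$ is small. Divide its bound by (\ref{cost}). The reference chain started from $\Pi^0(\,\cdot\mid E)$ has $\min_{t\le T}a^{(t)}\le\alpha_T$ with probability at most $Cn^7e^{-n\alpha}$. Its initial variances are below those of the actual chain, which proves the first assertion.

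On the event just obtained, the actual chain also stays above the reference chain with the fixed shape $\alpha_T$ and initial variances $1/\Lambda$. This chain has independent coordinates. Let $P$ and $\nu$ be the kernel and stationary law of one variance, and put $I=[1/(2\Lambda),1/\Lambda]$. As above, $\nu(I)\ge c\alpha_T\Lambda^{-\alpha_T}\ge c\alpha_T$. Since $P$ is positive semidefinite, $\langle\mathbf 1_I,P^t\mathbf 1_I\rangle_\nu\ge\nu(I)^2$ for all $t\ge0$. The start $1/\Lambda$ dominates $\nu(\,\cdot\mid I)$. Thus, at every time, the variance is at least $1/(2\Lambda)$ with probability at least $\nu(I)$. Given this, the next $|\theta_i|$ exceeds $\Lambda^{-1/2}$ with probability at least $\Pr(|Z|\ge\sqrt3)$. A binomial Chernoff bound and a union bound over $t\le T\le n^3$ prove the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:local}]
Keep the preceding notation. The ratio of the marginal densities of $a$ under $\Pi$ and $\Pi^0$ is proportional to $\E_{\Pi^0}\{\mathcal R(\bm\theta)\mid a\}$. Under $\Pi^0$ and given $a$, the $\theta_i$ are independent and symmetric, and their magnitudes are stochastically increasing in $a$. The average of $\mathcal R$ over all signs is increasing in these magnitudes. The ratio is therefore increasing in $a$, and
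\[
\Pi(a\ge4\alpha)\ge\Pi^0(a\ge4\alpha)\ge\Pi^0(E).
\]
Apply Lemma \ref{lem:stat} to the given local sampler, with the same $K$, and divide by (\ref{cost}).
\end{proof}

\section{Proofs for Section \ref{sec:mix}}

Put $d=b+1/2$. Given $a$ and $X_i=x$, the posterior density of $w_i$ is proportional to
\begin{equation}\label{postw}
w^{a-1}(1-w)^{d-1}e^{wx^2/2},\qquad0<w<1.
\end{equation}
This law is stochastically increasing in $a$ and $|x|$. Denote its mean by $\omega_a(x)$. Expanding the exponential shows that the marginal density of $X_i$ given $a$ is
\[
m_a(x)=\phi(x)r(a)\{1+aH_a(x)\},\qquad r(a)=\frac{B(a,d)}{B(a,b)},
\]
where, with $(\cdot)_k$ denoting the rising factorial,
\[
H_a(x)=\sum_{k\ge1}h_k(a)\frac{(x^2/2)^k}{k!},\qquad h_k(a)=\frac{(a+1)_{k-1}}{(a+d)_k}.
\]
The function $r$ is smooth and positive on $[0,1]$. Define
\begin{equation}\label{score}
q_a=\frac{aH_a}{1+aH_a},\qquad
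s_a(x)=\partial_a\log m_a(x)=\mu(a)-\E\{Y(v_i)\mid X_i=x,a\}.
\end{equation}

\begin{lemma}\label{lem:marg}
The following hold, uniformly in $a\in(0,1]$ and $x$ where applicable.
\begin{enumerate}
\item[(i)] $H_a(x)\asymp e^{x^2/2}|x|^{-2b-1}$ for $|x|\ge1$, and $H_a(x)\le C$ for $|x|\le1$.
\item[(ii)] $s_a=q_a/a+O(1)$ and $\partial_as_a=-q_a^2/a^2+O(1+q_a/a)$.
\item[(iii)] $q_a(x)-4d/x^2\le\omega_a(x)\le q_a(x)+2a$.
\item[(iv)] For fixed $K\ge1$ and $a\to0$, $\Pr\{aH_a(Z)\ge K\}\asymp a\log^{-b-1}(1/a)$. Moreover, $\E\omega_a(Z)=O(a)$ and $\E\omega_a^2(Z)=O(a\log^{-b-1}(1/a))$.
\item[(v)] $\E s_a(Z)\le-c\log^{-b}(2/a)$, and $\E s_a(Z)\to0$ as $a\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
\partial_a\log h_k=\sum_{j=1}^{k-1}\Big(\frac1{a+j}-\frac1{a+d+j}\Big)-\frac1{a+d}.
\]
This expression and its derivative are bounded uniformly in $k$ and $a$. Hence the first two derivatives of $\log H_a(x)$ in $a$ are bounded uniformly in $x\ne0$. In particular, $H_a\asymp H_1$. Part (i) follows from
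\[
1+H_1(x)=d\,e^{x^2/2}\int_0^1\kappa^{d-1}e^{-\kappa x^2/2}\,d\kappa.
\]
With $u=\log(aH_a)$, the first two derivatives of $\log(1+aH_a)$ in $a$ are $q_au'$ and $q_au''+q_a(1-q_a)(u')^2$. Since $u'=1/a+O(1)$ and $u''=-1/a^2+O(1)$, we obtain (ii).

Let a dot denote differentiation in $y=x^2/2$. Then $\omega_a=a\dot H_a/(1+aH_a)$. We have $h_1\le2$ and
\[
0\le h_k-h_{k+1}=\frac{d\,h_{k+1}}{a+k}\le\frac{2d\,h_{k+1}}{k+1}.
\]
Thus $H_a(1-2d/y)\le\dot H_a\le H_a+2$, which gives (iii).

Define $\zeta>0$ by $aH_a(\zeta)=K$. By (i), $e^{-\zeta^2/2}\asymp a\zeta^{-2b-1}$ and $\zeta^2/\{2\log(1/a)\}\to1$. Mills' ratio gives $\Pr(|Z|\ge\zeta)\asymp a\zeta^{-2b-2}$. Part (i) also gives $\E H_a(Z)\le C$, so $\E q_a(Z)\le Ca$. Taking $K=1$ from now on,
\[
\E q_a^2(Z)\le\Pr(|Z|\ge\zeta)+Ca^2\Big(1+\int_1^\zeta e^{x^2/2}x^{-4b-2}\,dx\Big)\le Ca\zeta^{-2b-2}.
\]
Together with (iii), this proves (iv).

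Finally, $\int m_a=1$ and $\int s_am_a=0$ imply
\[
-\E s_a(Z)=r(a)\Cov\{as_a(Z),H_a(Z)\}.
\]
By (ii), the covariance equals $\E\{q_a(Z)H_a(Z)\}+O(a)$. As $a\to0$, this expectation tends to zero by dominated convergence, and it is at least $\frac12\E\{H_a(Z);|Z|\ge\zeta\}\asymp\zeta^{-2b}$. This proves (v) for small $a$. For every $a$ the covariance is positive, because $s_a$ and $H_a$ are strictly increasing in $|x|$. Continuity handles the remaining compact range of $a$.
\end{proof}

Let $\ell(a)=\sum_i\log m_a(X_i)$ be the marginal log likelihood.

\begin{lemma}\label{lem:lik}
There are constants $c_1,C_1$ and an event $\mathcal D$ for the data, of probability $1-O(n^{-2})$, with the following properties. Put $a_-=c_1p$ and $a_+=C_1p(\log n)^b$. On $\mathcal D$, we have $\max_i|X_i|\le n$, $\widehat a\in[a_-,a_+]$, and
\begin{gather}
\Pi(a\notin[a_-,a_+])\le e^{-cnp},\label{conc}\\
\ell'(a')-\ell'(a)\ge cnp\Big(\frac1{a'}-\frac1a\Big)\quad\text{for }a'\in[a_-,a_+],\ a\in[a',1].\label{slope}
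\end{gather}
\end{lemma}

\begin{proof}
We take $\mathcal D$ to be the intersection of the events described below. Each fails with probability $O(n^{-2})$. The bound on $\max_i|X_i|$ is immediate, since $\psi^2\asymp\log n$.

A Chernoff bound shows that at least $cnp$ observations satisfy $|X_i|\ge2\sqrt{\log n}$. By Lemma \ref{lem:marg}(i), they have $q_a(X_i)\ge1/2$ for every $a\ge1/n$. Thus, on $[1/n,1]$,
\begin{equation}\label{signals}
\sum_iq_a^2(X_i)\ge cnp,\qquad\ell'(a)\ge cnp/a-Cn.
\end{equation}
For small $a$, the event $X_i^2\ge\frac52\log(1/a)$ implies $q_a(X_i)\ge1/2$ and has probability at least $a^{3/2}$. Apply a Chernoff bound to the number of such observations at each point $a=2^jn^{-1/2}$, and use monotonicity of this count between the points. We get $\sum_iq_a^2(X_i)\ge cna^{3/2}$ on $[n^{-1/2},a_0]$, for a small constant $a_0$. By Lemma \ref{lem:marg}(ii),
\[
a^2\ell''(a)\le-\tfrac12\sum_iq_a^2(X_i)+Cna^2.
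\]
The last term is at most $\frac14\sum_iq_a^2(X_i)$. For $a\le n^{-1/2}$ this follows from (\ref{signals}), and for $n^{-1/2}\le a\le a_0$ it follows after reducing $a_0$. Consequently,
\begin{equation}\label{concave}
\ell''(a)\le-cnp/a^2,\qquad1/n\le a\le a_0.
\end{equation}

Since $|s_a|\le C/a$, we have $|\E s_a(X_1)-\E s_a(Z)|\le Cp/a$. On any fixed interval $[a_1,1]$, both $s_a$ and $\partial_as_a$ are bounded. Hoeffding's inequality on a grid shows that $\ell'(a)/n$ is uniformly within any prescribed constant of $\E s_a(Z)$ there. By Lemma \ref{lem:marg}(v), we can therefore fix $a_1<a_0$ so that
\begin{equation}\label{far}
\sup_{[a_0,1]}\ell'\le\min\{-cn,\ \ell'(a_1)\}.
\end{equation}
For $a\le a_0$, (\ref{slope}) follows by integrating (\ref{concave}). For $a>a_0$, it follows from
\[
\ell'(a')-\ell'(a)\ge\ell'(a')-\ell'(a_1)\ge cnp(1/a'-1/a_1)\ge cnp/(2a').
\]

At $a=a_+/2$, Lemma \ref{lem:marg}(v) gives $\E s_a(X_1)\le-c(\log n)^{-b}$ if $C_1$ is large. Also $\E s_a^2(X_1)\le C\{1+\E q_a(X_1)/a^2\}\le C/a$. Bernstein's inequality gives $\ell'(a_+/2)\le-cn(\log n)^{-b}$, except with probability $\exp\{-cna_+(\log n)^{-2b}\}$. By (\ref{concave}) and (\ref{far}), the same bound on $\ell'$ holds throughout $[a_+/2,1]$. If $c_1$ is small, (\ref{signals}) gives $\ell'\ge n$ on $[1/n,2a_-]$. These two bounds locate $\widehat a$. Comparing $e^{\ell}$ with its translates by $a_+/2$ and $a_-$ gives (\ref{conc}).
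\end{proof}

Let $P_{a,x}$ be the kernel $v\to\theta\to v'$ of one coordinate with fixed shape $a$ and observation $x$. It is also well defined at $a=0$. For $a>0$, let $\nu_{a,x}$ be its stationary law. Put $\rho=1+|x|$.

\begin{lemma}\label{lem:fixed}
Uniformly in $a\in(0,1]$ and $x$, the following hold.
\begin{enumerate}
\item[(i)] For fixed $v_0>0$ and all $v\ge v_0$, $P_{a,x}(v,\cdot)\ge c\,\mathcal U(\rho^2,2\rho^2)$.
\item[(ii)] After $t\ge1$ steps from $v=\infty$, the total variation distance to $\nu_{a,x}$ is at most $C\rho^{d}a^{-1/2}e^{-ca^2t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $v\ge v_0$, then $|\theta|\in[c\rho,2\rho]$ with probability at least $\Pr(1\le Z\le2)$. For such $\theta$, the right side of (\ref{stepv}) is at least $c\rho^{-3-2b}$ on $[\rho^2,2\rho^2]$. Its total integral is at most $C|\theta|^{-1-2b}$. This proves (i).

Write $P=P_{a,x}$ and $\nu=\nu_{a,x}$. For $v\le1$ we have $P(v,(2v,\infty))\ge c$. By monotonicity it suffices to check this at $a=x=0$. There $|\theta|\in[\sqrt v,2\sqrt v]$ with probability at least $c$. For such $\theta$, the right side of (\ref{stepv}) has total integral at most $Cv^{-1/2}$ and integral at least $cv^{-1/2}$ over $(2v,3v)$.

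On $(0,1]$, the density of $\nu$ is comparable to $v^{a-1}$ times an increasing function. Hence $\nu((y/2,y])\ge ca\,\nu((0,y])$ for $y\le1$. It follows that $\nu((1/2,y])\ge ca\,\nu((0,y])$ for $y>1$.

Let $(v,v')$ be a stationary pair, and put $Q(y)=\Pr(v\le y<v')=\Pr(v'\le y<v)$. For $y\le1$, we have $Q(y)\ge c\nu((y/2,y])$. Part (i) with $v_0=1/2$ gives $Q(y)\ge c\nu((1/2,y])$ for $1<y\le3\rho^2/2$, and $Q(y)\ge c\nu((y,\infty))$ for larger $y$. In all cases,
\begin{equation}\label{flow}
Q(y)\ge ca\min\{\nu((0,y]),\nu((y,\infty))\}.
\end{equation}
Let $f\in L^2(\nu)$ be increasing with median zero, and put $g=f|f|$. The level sets of $g$ are half-lines. Integrating (\ref{flow}) over the levels and using the Cauchy--Schwarz inequality,
\[
ca\|f\|^2\le\E|g(v)-g(v')|\le2\|f\|\{2\langle f,(I-P)f\rangle\}^{1/2}.
\]
Thus $\langle f,(I-P)f\rangle\ge ca^2\Var_\nu f$ for every increasing $f\in L^2(\nu)$. Since $P^2\le P$ as operators, $\Var_\nu(Pf)\le(1-ca^2)\Var_\nu f$.

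Let $\pi_a(\theta)$ be the prior density of $\theta$ given $a$. It decreases in $|\theta|$. Restricting its defining integral to $v\in[(1+|\theta|)^2,2(1+|\theta|)^2]$ gives $\pi_a(\theta)\ge ca(1+|\theta|)^{-2d}$. After one step from $\infty$, the density of $v$ relative to $\nu$ is
\[
f_1(v)=\E\{m_a(x)/\pi_a(\theta)\mid v,x\}.
\]
This function is increasing. By Jensen's inequality,
\[
\|f_1\|^2\le m_a(x)\,\E\{1/\pi_a(x+Z)\}\le C\rho^{2d}/a.
\]
The later densities $P^{t-1}f_1$ are also increasing, because $P$ is monotone. Iterating the variance bound proves (ii).
\end{proof}

Fix $\tau=\lceil Cp^{-2}\log n\rceil$ with $C$ large. On $\mathcal D$, Lemma \ref{lem:fixed} has the following consequence:
\begin{equation}\label{epoch}
\parbox{0.82\textwidth}{For each $a\in[a_-,1]$, after $\tau$ sweeps with fixed shape $a$ from the unshrunk start, the law of $(\bm\theta,\bm v)$ is within $n^{-4}$ of $\Pi(\,\cdot\mid a)$ in total variation.}
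\end{equation}

\begin{proof}[Proof of Theorem \ref{th:mix}]
Fix data in $\mathcal D$. Apply Theorem \ref{th:cube} with $\Lambda=e$ and $T=\lfloor cp^{-3}(\log n)^{-3b}\rfloor$, where $c$ is small enough that $\alpha_T>a_+$. Together with (\ref{conc}), this proves the lower bound. We prove the upper bound in two steps.

\emph{Step 1: an ideal chain.} Draw $a_1$ from (\ref{stepa}) with $S=0$. For $k\ge1$, draw $(\bm\theta_k,\bm v_k)$ exactly from $\Pi(\,\cdot\mid a_k)$, and then draw $a_{k+1}$ from (\ref{stepa}). Couple this chain monotonically with a stationary copy, denoted by primes. Then $a_k'\le a_k$ and $S_k'\ge S_k$. Put
\[
D_k=\mu(a_k')-\mu(a_k)\in[0,Cn].
\]
Let $\pi(a\mid S)$ be the normalized density (\ref{stepa}). Integrating its derivative in $a$ gives
\[
n\E\{\mu(a)\mid S\}-S=\pi(1\mid S)-\pi(1/n\mid S).
\]
The right side decreases in $S$, because $\partial_S\log\pi(a\mid S)=\E(a\mid S)-a$. Hence $\E(D_{k+1}\mid S_k,S_k')\le(S_k'-S_k)/n$. By (\ref{score}), $\E_\Pi(S\mid a)=n\mu(a)-\ell'(a)$. Therefore
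\[
\E(D_{k+1}\mid a_k,a_k')\le D_k-\{\ell'(a_k')-\ell'(a_k)\}/n.
\]
When $a_k'\in[a_-,a_+]$, the right side is at most $(1-cp)D_k$, by (\ref{slope}) and (\ref{mu}). With (\ref{conc}), this yields
\[
\E D_{k+1}\le(1-cp)\E D_k+Cne^{-cnp}.
\]
Since $a_k-a_k'\le CD_k$, we obtain $\E(a_k-a_k')\le n^{-6}$ at $k=\lceil Cp^{-1}\log n\rceil$.

The laws $\Pi(d\bm v\mid a)$ form an exponential family with statistic $-S$, where $S\ge0$ and $\E_\Pi(S\mid a)\le Cn/a\le Cn^2$. They are therefore $Cn^2$-Lipschitz in $a$ in total variation. So $\bm v_k$ is within $Cn^{-4}$ of its posterior law, and the same is true of the whole state $(\bm\theta_{k+1},a_{k+1},\bm v_{k+1})$.

\emph{Step 2: comparison with the Gibbs sampler.} Order the states by $(|\theta_1|,\ldots,|\theta_n|,a,\bm v)$. After the first sweep, the density of the state relative to $\Pi$ is proportional to
\[
f=\prod_i\{B(a,b)\pi_a(\theta_i)\}^{-1}.
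\]
This is increasing, because
\[
B(a,b)\pi_a(\theta)=(2\pi)^{-1/2}\int_0^\infty v^{-3/2}(1+v)^{-b}e^{-aY(v)-\theta^2/(2v)}\,dv
\]
decreases in both $a$ and $|\theta|$. Each later update acts on the density by a conditional expectation under $\Pi$. These operators are self-adjoint and preserve increasing functions. If $J$ is the update of the scalar $a$, Chebyshev's association inequality gives $\langle Jg_1,g_2\rangle_\Pi\le\langle g_1,g_2\rangle_\Pi$ for nonnegative increasing $g_1,g_2$. Apply this with $g_1$ the density just before a given update of $a$, and $g_2$ the conditional probability, just after it, of ending in a given increasing set. Deleting the update can only raise the probability of that set, and the argument can be repeated. This is the censoring argument of \cite{PW}.

Delete all updates of $a$ except those in sweeps $1,\tau+1,2\tau+1,\ldots$. In addition, reset $\bm v$ to $\infty$ immediately after each retained update. By the monotone coupling, resetting raises the chain further. The resulting chain is the ideal chain with each exact draw replaced by the approximation in (\ref{epoch}). The ideal chain satisfies $\Pr(a_j<a_-)\le\Pr(a_j'<a_-)\le e^{-cnp}$. At time $t=(k+1)\tau$, the modified chain is thus within
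\[
(k+1)(n^{-4}+e^{-cnp})+Cn^{-4}\le n^{-2}
\]
of $\Pi$, and it dominates the Gibbs sampler.

The density of the Gibbs sampler at time $t$ relative to $\Pi$ is increasing. Its total variation distance is attained on the increasing set where this density exceeds one. Domination now gives $\Delta(t)\le n^{-2}$. Finally, $t\le Cp^{-3}(\log n)^2$, and $\Delta$ decreases with time.
\end{proof}

\section{Proofs for Sections \ref{sec:hb} and \ref{sec:reml}}

\begin{lemma}\label{lem:reject}
Fix $v_0>0$. There are constants $K\ge1$ and $c_2>0$ such that, for all sufficiently small $\alpha$, all $T\ge1$ and all $x$ with $\alpha H_\alpha(x)\ge K$, the chain $P_{\alpha,x}$ started at $v_0$ satisfies $\Pr(\widehat w>1/2)\ge c_2$.
\end{lemma}

\begin{proof}
For small $\alpha$, the condition forces $|x|$ to be large. Under (\ref{postw}), $\kappa=1-w$ has density proportional to $\kappa^{d-1}e^{-\kappa x^2/2}$ times an increasing function on $(0,1)$. For $|x|\ge2$, it follows that
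\[
\nu_{\alpha,x}(v\le\rho^2)\ge\nu_{\alpha,x}(\kappa x^2\ge1)\ge\Pr(1\le\chi^2_{2d}\le4)=:c_3.
\]
For a stationary chain, Markov's inequality and Lemma \ref{lem:marg}(iii) give
\[
\Pr(\widehat w\le1/2)\le2\{1-\omega_\alpha(x)\}\le2/K+8d/x^2\le c_3/2,
\]
if $K$ is large and $\alpha$ is small. Thus the stationary chain has both $v^{(1)}\le\rho^2$ and $\widehat w>1/2$ with probability at least $c_3/2$. By monotonicity, a chain with $v^{(1)}\ge\rho^2$ has $\widehat w>1/2$ with at least this probability. Lemma \ref{lem:fixed}(i) shows that $v^{(1)}\ge\rho^2$ with probability at least $c$ from the start $v_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:test}]
(i) Apply Theorem \ref{th:cube} with $\Lambda=\max(e,1/v_0)$ and time horizon $\max(2T,\lceil\log^2\Lambda\rceil)$. For $\alpha=cT^{-1/3}$ with $c$ small, we have $a^{(t)}\ge\alpha$ for all $t\le2T$, except with probability $Cn^7e^{-cnp}=o(1)$. On this event, coordinate $i$ stays above the chain $P_{\alpha,X_i}$ that starts at $v_0$ and uses the same uniforms. So $V_T$ is at least the number of false rejections made by these comparison chains.

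The comparison chains, together with their true means and observations, are independent and identically distributed. By Lemmas \ref{lem:reject} and \ref{lem:marg}(iv), their number of false rejections is binomial with mean at least
\begin{equation}\label{binom}
cn\alpha\log^{-b-1}(1/\alpha).
\end{equation}
This tends to infinity, and a Chernoff bound proves the claim about $V_T$. If $T=o(p^{-3}(\log n)^{-3b-3})$, then (\ref{binom}) is of larger order than $np$. There are only $O_P(np)$ signals, so $\FDP_T\to1$ in probability. By (\ref{oracle}), $R_T/R_{Opt}\to\infty$.

(ii) On $\mathcal D$, Theorem \ref{th:mix} shows that the entire path after time $T$ is within $n^{-2}$ of a stationary path in total variation. Discarding $\mathcal D^c$ and replacing the path by a stationary one changes the risk by $O(1/n)$ and probabilities by $O(n^{-2})$. We make this replacement and write $\omega_\pm=\omega_{a_\pm}$. By (\ref{conc}),
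\begin{equation}\label{sandwich}
\omega_-(X_i)-e^{-cnp}\le\E(w_i^{(t)}\mid\bm X)\le\omega_+(X_i)+e^{-cnp}.
\end{equation}

We first bound the Type I errors. Suppose that $t\ge u+\tau$. Start the chain $P_{a_+,X_i}$ from $\infty$ at time $t-\tau$, using the same uniforms as coordinate $i$. Its weight at time $t$ is independent of $w_i^{(u)}$ given $\bm X$. By (\ref{epoch}), this weight has mean at most $\omega_+(X_i)+n^{-4}$. It dominates $w_i^{(t)}$ unless one of the intervening shapes exceeds $a_+$, which has probability at most $\tau e^{-cnp}$. Hence
\[
\E(w_i^{(u)}w_i^{(t)}\mid\bm X)\le\omega_+^2(X_i)+O(n^{-2}).
\]
For $|t-u|<\tau$, bound the product by one factor and use (\ref{sandwich}). Summing over pairs of times,
\[
\Pr(\widehat w_i>1/2\mid\bm X)\le4\E(\widehat w_i^2\mid\bm X)
\le4\omega_+^2(X_i)+\frac{8\tau}{T}\omega_+(X_i)+O(n^{-2}).
\]
Lemma \ref{lem:marg}(iv) now gives
\begin{equation}\label{typeI}
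\E V_T\le Cnp\Big\{\frac1{\log n}+\frac{\tau(\log n)^b}{T}\Big\}+O(1/n)=o(np).
\end{equation}

For the Type II errors, fix $\delta>0$. By (\ref{sandwich}) and Lemma \ref{lem:marg}(i) and (iii),
\[
\Pr(\widehat w_i\le1/2\mid\bm X)\le2\{1-\omega_-(X_i)\}+2e^{-cnp}=o(1),
\]
uniformly over $X_i^2\ge2(1+\delta)\log(1/p)$. A signal observation has law $\N(0,1+\psi^2)$. The expected number of missed signals is therefore at most
\[
np\{2\Phi(\sqrt{(1+\delta)C_0})-1+o(1)\}.
\]
Let $\delta\to0$ and combine this with (\ref{typeI}), (\ref{oracle}) and $R_T\ge R_{Opt}$. The test is ABOS.

With probability tending to one, at least $cnp$ signals satisfy $X_i^2\ge4\log(1/p)$. We have just shown that all but $o_P(np)$ of them are rejected. Together with (\ref{typeI}), this gives $\FDP_T\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:curve}]
For $\gamma<3\epsilon$, the lower bounds follow from Theorems \ref{th:cube} and \ref{th:test}(i). For $\gamma\ge3\epsilon$, use $R_T\ge R_{Opt}$ and (\ref{conc}), noting that the chain with the unshrunk start dominates a stationary chain.

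For the upper bounds, put
\[
p'=\max(p,\,T^{-1/3}\log n)=n^{-\min(\gamma/3,\epsilon)+o(1)}.
\]
The pair $(p',\psi)$ satisfies Assumption 1 with different constants, and $T\ge(p')^{-3}(\log n)^3$. Independently multiply each null observation by $\sqrt{1+\psi^2}$ with probability $(p'-p)/(1-p)$. The new data $\bm X'$ follow the two-groups model with proportion $p'$, and $|X_i'|\ge|X_i|$. Under the monotone coupling, the chain for $\bm X'$ has a larger shape and makes every rejection that the chain for $\bm X$ makes. By Theorem \ref{th:mix} and (\ref{conc}), its shape at time $T$ is at most $Cp'(\log n)^b$ with probability tending to one. By Theorem \ref{th:test}(ii), its expected number of rejections is $O(np')$. Hence $R_T\le O(np')+np=O(np')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:reml} and Remark \ref{rem:exact}]
(i) Whatever shapes are selected, coordinate $i$ stays above the chain $P_{0,X_i}$ started at $v_0$. Given $\theta$, the law (\ref{stepv}) with shape $\alpha$ is the exponential tilt by $-\alpha Y$ of the law with shape zero. By Lemma \ref{lem:subexp}, the Kullback--Leibler divergence of the zero-shape law with respect to the tilted law is
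\[
\log\E_0e^{-\alpha(Y-\E_0Y)}\le C\alpha^2,
\]
where $\E_0$ refers to the zero-shape law and $\alpha$ is small. The chain rule and Pinsker's inequality show that the first $2T$ steps of $P_{0,x}$ and $P_{\alpha,x}$ differ by at most $C\alpha\sqrt T$ in total variation. Choose $\alpha=cT^{-1/2}$ so that this is at most $c_2/2$. Lemma \ref{lem:reject} then holds for the zero-shape chain, with $c_2/2$ in place of $c_2$. Thus $V_T$ dominates a binomial variable with mean at least (\ref{binom}). This is of larger order than $np$ under the stated condition on $T$, and we conclude as in Theorem \ref{th:test}(i).

(ii) On $\mathcal D$, we have $\widehat a\in[a_-,a_+]$. Since $T\ge\tau$ for large $n$, (\ref{epoch}) lets us replace the path after time $T$ by a stationary path with shape $\widehat a$. This path satisfies (\ref{sandwich}), and its shape never exceeds $a_+$. The proof of Theorem \ref{th:test}(ii) applies, because $\tau(\log n)^b/T\to0$.

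Finally, on $\mathcal D$ the exact hierarchical and REML posterior means of $w_i$ both lie between the outer terms of (\ref{sandwich}). The same Type I and Type II bounds therefore hold for the exact rules, without the term involving $\tau/T$. This proves Remark \ref{rem:exact}.
\end{proof}

\end{document}
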